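# The Cost of Excluding Instruments in Generalized Propensity Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask when an instrumental variable makes matching on the generalized propensity score (GPS) more precise, and by how much. The rule that instruments should be excluded is a theorem for weighting and for efficient estimators, but for matching it has rested on simulations. We derive an exact, outcome-free formula for the worst-case variance inflation that the rule causes. For known or optimally fitted scores, the rule is valid under all distributions exactly when the instruments never reverse the ranking of two units by their GPS. In a full-rank multinomial logit model with three or more levels, it can fail at every level but at most one. The loss is unbounded even with independent normal covariates and a linear outcome. With two levels and rank-preserving instruments, estimation of the score can still make exclusion costly. The sharp bounds on the variance ratio are then $4/3$ for a mean potential outcome and $49/33$ for the average treatment effect.

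## 1 Introduction

The propensity score reduces adjustment for many covariates to adjustment for one (Rosenbaum and Rubin, 1983). Imbens (2000) extends it to multi-level treatments. Yang et al. (2016) use the resulting GPS to estimate pairwise average treatment effects (ATEs) by matching on one scalar for each level. The analyst must still decide which covariates enter the score.

The usual advice is to keep confounders and precision variables and to exclude instruments (Brookhart et al., 2006). Hahn (2004) shows that excluding instruments lowers the efficiency bound, and Zhou and Jia (2021) extend the comparison to weighting and imputation with known scores. Henckel et al. (2022) and Rotnitzky and Smucler (2020) identify an optimal adjustment set from the causal graph alone, for least squares and for nonparametric efficient estimators respectively. Okubo (2026) shows that this set need not remain optimal for other estimands.

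Less is known for matching. Abadie and Imbens (2016) derive its asymptotic variance. Ulloa-Pérez et al. (2024) show that enlarging the model for a given true score, for example by precision variables, cannot increase that variance, and they find the largest possible gain. Instruments fall outside their result because they change the true score. Zhao and Yang (2021) design a balance measure to select the GPS model that contains only confounders and precision variables. They note that the optimality of this model for matching is unproved, and they accept it on empirical grounds.

We determine when that model is optimal and how much it can lose. Matching on a score leaves outcome variation within each level set of the score unadjusted, which is a known source of inefficiency (Frölich, 2007). An instrument changes those level sets and can separate units that the instrument-free score pools. We show that the worst-case loss is governed by pairs of covariate values, and we use this to obtain necessary and sufficient conditions for safe exclusion. We also find the sharp constants for a second, bounded loss that comes from estimating the score.

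Section 2 reviews the setup, and Section 3 defines the cost of exclusion. Section 4 states the results. Section 5 applies them to the simulation design of Zhao and Yang, and Section 6 gives an explicit example. Section 7 discusses limitations. Proofs are in the Supplementary Material.

## 2 Background

### 2.1 Setup

Let $W\in\{1,\dots,T\}$ be the treatment, with potential outcomes $Y(1),\dots,Y(T)$. The vector $C\in\mathcal C\subset\mathbb R^d$ collects the confounders and precision variables, and $Z$ collects the instruments.

**Assumption 1 (Instruments).** $Z$ is independent of $C$. For every $w$, $Y(w)$ is independent of $(W,Z)$ given $C$, and $p(w\mid c,z)=\mathbb P(W=w\mid C=c,Z=z)>0$.

This is the structure of the causal diagram in Zhao and Yang (2021). Fix a level $w$, and write $Y=Y(w)$, $\mu(C)=\mathbb E(Y\mid C)$ and $\sigma^2(C)=\mathbb V(Y\mid C)$. Put $\pi(c,z)=p(w\mid c,z)$ and $q(c)=\mathbb E\,\pi(c,Z)$. The *full score* is $P=\pi(C,Z)$. The *reduced score* is $Q=q(C)=\mathbb E(P\mid C)$, which is the score that their balance measure is built to select.

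**Assumption 2 (Regularity).** The set $\mathcal C$ is open and each $\pi(\cdot,z)$ is smooth. On compact subsets of $\mathcal C$, both $1/\pi(c,Z)$ and $\|\nabla_c\pi(c,Z)\|$ are bounded by an integrable function of $Z$. The gradients of $q$ and of each $\pi(\cdot,z)$ are nonzero almost everywhere.

A law of $(C,Y)$ is *admissible* if $C$ has a density, $\mathbb V(Y)>0$ and $\mathbb E(Y^2/P)<\infty$. Both scores then have densities.

### 2.2 Matching on the generalized propensity score

For $S\in\{P,Q\}$, the matching estimator of $\mathbb E(Y)$ imputes each missing $Y_i(w)$ from the level-$w$ unit nearest in $S$, with replacement, and then averages. Define
$$o(s)=\frac{1-s}{s},\qquad k(s)=\frac{1-s^2}{2s},\qquad g(s)=o(s)+k(s)=\frac{3}{2s}-\frac s2-1 .$$
These functions are positive and strictly convex on $(0,1)$. With $r_S=\mu(C)-\mathbb E\{\mu(C)\mid S\}$, put
$$V_\phi(S)=\mathbb V(Y)+\mathbb E\{g(S)\sigma^2(C)\}+\mathbb E\{\phi(S)r_S^2\},\qquad \phi\in\{g,k\}. \tag{1}$$

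We measure precision by the asymptotic variances in the theory of Abadie and Imbens (2016) and Yang et al. (2016). That theory assumes regularity conditions, including strict overlap, a continuous score density, a Lipschitz regression of $Y$ on the score, and bounded conditional moments. When $S$ is known, the variance is
$$\mathbb V\{\mathbb E(Y\mid S)\}+\mathbb E[\{1+g(S)\}\mathbb V(Y\mid S)]=V_g(S).$$
When $S$ is fitted by (discretized) maximum likelihood in a correctly specified model, it is
$$V_{\rm fit}(S)=V_g(S)-\Gamma^{\rm T}I^{-1}\Gamma,\qquad \Gamma=\mathbb E[\operatorname{cov}\{\dot S,\mu(C)\mid S\}/S]=\mathbb E(r_S\dot S/S). \tag{2}$$
Here $I$ is the information matrix and $\dot S$ is the gradient of the score in the parameter. The whole gradient stays inside the conditional covariance, because for $T\ge3$ it involves the probabilities of the other levels.

For $T=2$ and $w=1$, let $S_1=S$ and $S_2=1-S$, and let a subscript $j$ refer to $Y(j)$. The variance of the ATE estimator is
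$$V^\tau_{\rm fit}(S)=\mathbb V[\mathbb E\{Y(1)-Y(2)\mid S\}]+\sum_{j=1}^2\mathbb E[\{1+g(S_j)\}\mathbb V\{Y(j)\mid S\}]-\Gamma_\tau^{\rm T}I^{-1}\Gamma_\tau, \tag{3}$$
where $\Gamma_\tau=\mathbb E\{(r_{S,1}/S_1+r_{S,2}/S_2)\dot S\}$. Our results are exact statements about (1)–(3). We do not prove new limit theorems.

**Lemma 1.** Every correctly specified model satisfies $V_k(S)\le V_{\rm fit}(S)\le V_g(S)$, and some model attains the lower bound.

This is the multi-level version of Theorem 1 of Ulloa-Pérez et al. (2024). Thus $V_g$ describes a known score and $V_k$ an optimally fitted one. If $V_g(P)<V_k(Q)$, then *every* correct model with the instruments is more precise than *every* correct model without them.

## 3 The Cost of Exclusion

### 3.1 Ties of the reduced score

Call $(c,c')$ a *tie* if $q(c)=q(c')$ and $\nabla q$ is nonzero at both points. Matching on $Q$ treats such units as interchangeable, however different their outcomes are. Let $\nu_c$ be the law of $\pi(c,Z)$. If $\nu_c\neq\nu_{c'}$, matching on $P$ can partly tell the two apart.

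Let $f$ and $f'$ be densities of $\nu_c$ and $\nu_{c'}$ with respect to a common measure $m$. With $0/0=0$, define
$$H_\phi(c,c';a)=\int\phi\,\frac{ff'}{af+(1-a)f'}\,dm,\qquad 0<a<1 .$$
If $\nu_c=\nu_{c'}$, then $H_\phi=\int\phi\,d\nu_c\ge\phi\{q(c)\}$ by Jensen's inequality. This is the familiar penalty for more variable scores. If the two laws are mutually singular, then $H_\phi=0$.

**Definition 1 (Cost of exclusion).**
$$R_\phi=\max\left[1,\ \sup_{\text{ties }(c,c')}\ \sup_{0<a<1}\ \frac{1+\phi\{q(c)\}}{1+H_\phi(c,c';a)}\right].$$

The cost depends only on the assignment mechanism and the law of $Z$. It can therefore be examined before any outcome is seen.

### 3.2 Types of instruments

**Definition 2 (Rank preservation).** The instruments are *rank preserving* at level $w$ if there are no $c,c',z,z'$ with
$$\pi(c,z)<\pi(c',z)\quad\text{and}\quad\pi(c,z')>\pi(c',z').$$

This holds if $\pi(c,z)=F\{\psi(c),z\}$ with $\psi$ scalar and $F$ increasing in its first argument. Binary logit and probit models without interactions between $C$ and $Z$ are examples.

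## 4 Theoretical Properties

Assumption 1 is in force throughout.

**Theorem 1 (Exact cost of exclusion).** Fix $\pi$ and the law of $Z$, and suppose Assumption 2 holds. For $\phi\in\{g,k\}$,
$$\max\left\{1,\ \sup\frac{V_\phi(Q)}{V_\phi(P)}\right\}=R_\phi ,$$
where the supremum is over admissible laws of $(C,Y)$. The identity remains true if $Y$ is required to be linear in $C$ with an independent normal error.

**Remark 1.** Ordentlich and Polyanskiy (2022) show that the strong data processing constant of a channel is achieved by two-point inputs, and express it through a Le Cam divergence. The reduction to pairs in Theorem 1 is a weighted analogue of their result. We prove it directly.

**Theorem 2 (When exclusion is safe).**

(i) If the instruments are rank preserving, then $R_g=R_k=1$ for every law of $Z$ satisfying Assumption 2.

(ii) Suppose they are not rank preserving, and Assumption 2 holds for every two-point law of $Z$. Then $V_g(P)<V_k(Q)$ for some two-point law of $Z$ and some admissible law with a linear outcome.

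For the multinomial logit model, the law of the instruments can be fixed in advance.

**Theorem 3 (Multinomial logit).** Let $\mathcal C=\mathbb R^d$ and $p(v\mid c,z)\propto\exp(\alpha_v+\beta_v^{\rm T}c+\gamma_v^{\rm T}z)$, where the vectors $\beta_v-\beta_w$, $v\ne w$, are linearly independent. Fix any law of $Z$ with all exponential moments finite. For $\phi\in\{g,k\}$, we have $R_\phi=1$ if and only if
$$(\gamma_v-\gamma_{v'})^{\rm T}Z\ \text{ is almost surely constant for all } v,v'\neq w .$$

Thus exclusion is safe at level $w$ exactly when the instruments do not affect the choice among the *other* levels. This is automatic for $T=2$. For $T\ge3$, it holds at two different levels only if $Z$ does not affect treatment at all. The loss exhibited in the proof may be small, but the next result shows that there is no general bound on it.

**Theorem 4 (Unbounded loss in the normal linear model).** Let $T=3$, and let two confounders and one instrument be independent standard normal variables. For every $A<\infty$, there are a main-effects multinomial logit model and a linear outcome with standard normal error such that
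$$V_k(Q)>A\,V_g(P).$$

**Remark 2.** (a) If $Y(w')$ is constant, its matching estimate is exact. The negative results therefore also apply to the pairwise ATE for $(w,w')$.

(b) If $\mu$ is constant, $\sigma^2>0$ and $\mathbb P(P\ne Q)>0$, the reduced score is strictly better by Jensen's inequality. Hence the causal graph does not determine which score is better for matching, in contrast to the result of Rotnitzky and Smucler (2020) for efficient estimators.

Theorem 2(i) compares two known scores or two optimally fitted ones. An ordinary fitted model lies between these extremes, and exclusion can then be costly even under rank preservation. Call the two models *compatible* if each component of $\mathbb E(\dot P\mid C)$ lies in the linear span $\mathcal S$ of the components of $\dot Q$. This holds when the reduced model is obtained by integrating $Z$ out of the full one.

**Theorem 5 (Sharp constants for fitted scores).** Let $T=2$ and $w=1$, and let the instruments be rank preserving. Suppose the models are compatible and have finite information, and $\mathbb E[Y(j)^2/\{P(1-P)\}]<\infty$ for $j=1,2$.

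(i) We have
$$V_{\rm fit}(Q)\le\frac43\,V_{\rm fit}(P),\qquad V^\tau_{\rm fit}(Q)\le\frac{49}{33}\,V^\tau_{\rm fit}(P).$$

(ii) Neither constant can be lowered, even among main-effects probit models.

(iii) If $\mathbb E(f\mid Q)\in\mathcal S$ for all $f\in\mathcal S$, both constants can be replaced by $1$.

**Remark 3.** Part (iii) covers known scores, for which $\mathcal S=\{0\}$. It also covers the model $P=F(\alpha+\beta^{\rm T}C+\gamma^{\rm T}Z)$ and its integrated version, when $F$ is smooth and strictly increasing and $C$ is normal. In that case $\mathcal S$ is spanned by functions of $L=\beta^{\rm T}C$ and by the components of $b(L)(1,C)$ for one function $b$. Moreover, $Q$ is a one-to-one function of $L$, and $\mathbb E(C\mid L)$ is affine in $L$.

## 5 The Simulation Design Revisited

Zhao and Yang (2021) simulate three levels with independent normal covariates and find that instruments increase the variance. In their design, the log odds of levels 2 and 3 against level 1 are $0.7L$ and $0.4L$ for one linear index $L$ of the confounders and instruments. Hence
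$$p(1\mid C,Z)=\frac1{1+e^{0.7L}+e^{0.4L}},\qquad p(2\mid C,Z)=\frac1{1+e^{-0.7L}+e^{-0.3L}}$$
are both monotone in $L$.

The instruments are therefore rank preserving at these two levels. Theorem 2(i) shows that exclusion is safe there for known or optimally fitted scores, whatever the outcome. We make no claim for level 3, whose score is not monotone in $L$. Theorem 4 shows that the guarantee does not extend to the same family of models without proportional coefficient vectors.

## 6 An Example

Let a confounder $B$ and an instrument $Z$ be fair binary variables, and let $U$ be a continuous confounder. Let the odds of levels 2 and 3 against level 1 be
$$\tfrac32\left(\tfrac59\right)^B3^Ze^U\quad\text{and}\quad\tfrac12\,3^Be^U .$$
This is a main-effects multinomial logit model. At $U=0$ it gives the following probabilities.

| $B$ | $Z$ | Level 1 | Level 2 | Level 3 |
|---|---|---|---|---|
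| 0 | 0 | 1/3 | 1/2 | 1/6 |
| 0 | 1 | 1/6 | 3/4 | 1/12 |
| 1 | 0 | 3/10 | 1/4 | 9/20 |
| 1 | 1 | 1/5 | 1/2 | 3/10 |

For $w=1$, the reduced score at $U=0$ equals $1/4$ for both values of $B$, whereas the full score determines $B$. Choose the law of $U$ given $B$ so that $Q$ is uniform on $[1/4-\epsilon,1/4+\epsilon]$ and independent of $B$. Let $Y(1)=3B+U+\eta$, with an independent standard normal error $\eta$.

For small $\epsilon$, the score $P$ has a smooth positive density on four well-separated intervals, and the regression on $P$ is smooth on each. With probability tending to one, all matches stay within an interval. The known-score limit theorem thus applies to $Q$, and to $P$ interval by interval.

As $\epsilon\to0$, we have $r_P\to0$, $r_Q^2\to9/4$ and $\mathbb E(1/P)\to13/3$. Substitution in (1) gives the first two columns below. The last column is the efficiency bound $\mathbb V(\mu)+\mathbb E(\sigma^2/S)$.

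| Score | Known ($V_g$) | Optimally fitted ($V_k$) | Efficiency bound |
|---|---|---|---|
| Without the instrument | 19.09 | 12.34 | 6.25 |
| With the instrument | 8.63 | 8.63 | 6.58 |

Excluding the instrument improves the efficiency bound. Yet it raises the variance of matching by between 43% and 121%, depending on the model fitted.

## 7 Discussion

For matching, whether an instrument should be excluded depends on how it enters the assignment mechanism. With two levels, additive models preserve ranks, and exclusion costs at most a modest constant factor. With three or more levels, additivity on the logit scale gives no such protection. Consistent selection of the confounders and precision variables therefore does not imply selection of the most precise GPS model.

Several limitations remain. The results describe worst cases, and the parameters in Theorem 4 are extreme. The normal examples, like the design in Section 5, lack strict overlap, so they are statements about the variance expressions. We assume correct models, one match, and instruments independent of the other covariates. For $T\ge3$, our positive results concern each mean separately and do not cover contrasts.

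Finally, under unmeasured confounding instruments can amplify bias (Ding et al., 2017). That remains a separate reason to exclude them.

# Supplementary Material

Section S.1 collects auxiliary facts, and Section S.2 contains the proofs.

## S.1 Auxiliary Results

Since the weight $\phi(S)$ is a function of $S$,
$$\mathbb E\{\phi(S)r_S^2\}=\min_h\mathbb E[\phi(S)\{\mu(C)-h(S)\}^2]. \tag{S1}$$

**Lemma 2.** Let $f\,dm$ and $f'\,dm$ be finite measures on an interval, and let $y,y'\in\mathbb R$. Then
$$\inf_h\int\{(y-h)^2f+(y'-h)^2f'\}\,dm=(y-y')^2\int\frac{ff'}{f+f'}\,dm,$$
whether $h$ ranges over all Borel functions or over bounded continuous ones.

*Proof.* The pointwise minimizer is the bounded function $(yf+y'f')/(f+f')$. Bounded continuous functions are dense in $L^2\{(f+f')\,dm\}$. ∎

We also use the Kantorovich inequality (Greub and Rheinboldt, 1959). If $\mathbf A$ is a self-adjoint operator on a Hilbert space with spectrum in $[a_1,a_2]\subset(0,\infty)$, then
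$$\langle x,\mathbf Ax\rangle\langle x,\mathbf A^{-1}x\rangle\le\frac{(a_1+a_2)^2}{4a_1a_2}\|x\|^4. \tag{S2}$$

## S.2 Proofs

### Proof of Lemma 1

The upper bound is immediate. Let $p_v$ be the model probabilities, so that $\sum_{v\ne w}\dot p_v=-\dot S$. For any vector $b$, the Cauchy–Schwarz inequality gives
$$b^{\rm T}Ib=\mathbb E\sum_v\frac{(b^{\rm T}\dot p_v)^2}{p_v}\ge\mathbb E\frac{(b^{\rm T}\dot S)^2}{S(1-S)}.$$
A second application gives $(b^{\rm T}\Gamma)^2\le\mathbb E\{o(S)r_S^2\}\,b^{\rm T}Ib$. Hence $\Gamma^{\rm T}I^{-1}\Gamma\le\mathbb E\{o(S)r_S^2\}=V_g(S)-V_k(S)$.

If $r_S=0$ almost surely, the two bounds coincide. Otherwise, add $\beta r_S/S$ to the logit of $S$ and keep the relative probabilities of the other levels fixed. At $\beta=0$ this model has $\dot S=(1-S)r_S$ and $\Gamma=I=\mathbb E\{o(S)r_S^2\}$, which gives equality. ∎

### Proof of Theorem 1

**Part 1 (Upper bound).** Assume $R=R_\phi<\infty$ and fix an admissible law. Let $h(s)=\mathbb E(\mu\mid P=s)$ and
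$$L(c)=\int\phi(s)\{\mu(c)-h(s)\}^2\,\nu_c(ds),$$
so that $\mathbb E\{\phi(P)r_P^2\}=\mathbb E L(C)$.

Put $\zeta(s)=\max[0,\{1+\phi(s)\}/R-1]$. By Definition 1, $H_\phi(c,c';a)\ge\zeta(s)$ for every tie with $q(c)=s$ and every $a$. Lemma 2, applied to the measures $a\phi\,d\nu_c$ and $(1-a)\phi\,d\nu_{c'}$, gives
$$aL(c)+(1-a)L(c')\ge a(1-a)\,\zeta(s)\{\mu(c)-\mu(c')\}^2 .$$
Dividing by $a(1-a)$ and taking the infimum over $a$, we obtain
$$\sqrt{L(c)}+\sqrt{L(c')}\ge\sqrt{\zeta(s)}\,|\mu(c)-\mu(c')| .$$

Suppose $\zeta(s)>0$. Consider the closed intervals with centre $\mu(c)$ and radius $\{L(c)/\zeta(s)\}^{1/2}$, for all $c$ with $q(c)=s$ and $\nabla q(c)\ne0$. They intersect pairwise, so they have a common point $t_s$. Thus $L(c)\ge\zeta(s)\{\mu(c)-t_s\}^2$ for all these $c$.

Since $\nabla q(C)\ne0$ almost surely, we may integrate against the conditional law of $C$ given $Q=s$. This yields
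$$\mathbb E\{L(C)\mid Q\}\ge\zeta(Q)\,\mathbb E(r_Q^2\mid Q),$$
which also holds trivially where $\zeta(Q)=0$. Jensen's inequality gives $\mathbb E\{g(P)\mid C\}\ge g(Q)$. Decomposing $\mathbb V(Y)$ in (1), we conclude that
$$V_\phi(P)\ge\mathbb V\{\mathbb E(\mu\mid Q)\}+\mathbb E[\{1+g(Q)\}\sigma^2]+\mathbb E[\{1+\zeta(Q)\}r_Q^2]\ge V_\phi(Q)/R,$$
because $R\ge1$ and $1+\zeta\ge(1+\phi)/R$.

**Part 2 (Attainment).** Fix a tie with $q(c)=q(c')=s$, and fix $a\in(0,1)$. We may assume $c\neq c'$, since otherwise the ratio in Definition 1 is at most one. Near each of the two points there is a $C^1$ coordinate system whose first coordinate is $q$.

Let $B$ be Bernoulli with mean $a$. In these coordinates, draw $C$ uniformly from a cube of side $1/n$, centred at $c$ if $B=1$ and at $c'$ if $B=0$. Then $Q$ is independent of $B$. Let $\mu$ be affine with $\mu(c)=1$ and $\mu(c')=0$, and let $Y=\mu(C)+\eta/n$ with $\eta$ standard normal. This law is admissible for large $n$, and $\mu(C)-B\to0$ uniformly. Hence
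$$V_\phi(Q)\to a(1-a)\{1+\phi(s)\}. \tag{S3}$$

For bounded continuous $h$, (S1) and dominated convergence give
$$\limsup_n\mathbb E\{\phi(P)r_P^2\}\le a\int\phi\,(1-h)^2d\nu_c+(1-a)\int\phi\,h^2d\nu_{c'} .$$
Taking the infimum over $h$ by Lemma 2, we get
$$\limsup_n V_\phi(P)\le a(1-a)\{1+H_\phi(c,c';a)\}. \tag{S4}$$
The theorem follows from (S3) and (S4). Note that the same sequence of laws serves for both choices of $\phi$. ∎

### Proof of Theorem 2

(i) If $q(c)=q(c')$, the variable $\pi(c,Z)-\pi(c',Z)$ has mean zero and does not take both signs. It therefore vanishes almost surely, so
$$q(c)=q(c')\ \Longrightarrow\ \nu_c=\nu_{c'}. \tag{S5}$$
By Section 3.1, $H_\phi\ge\phi\{q(c)\}$ at every tie, and so $R_\phi=1$.

(ii) Write $\pi_0=\pi(\cdot,z)$ and $\pi_1=\pi(\cdot,z')$, where $\pi_0(c)<\pi_0(c')$ and $\pi_1(c)>\pi_1(c')$. Neither function is constant on an open set. After moving $c$ slightly, we therefore also have $\pi_0(c)\ne\pi_1(c')$ and $\pi_1(c)\neq\pi_0(c')$. Choose closed balls $U$ and $U'$ about $c$ and $c'$ such that all four relations hold throughout $U\times U'$.

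Let $q_t=(1-t)\pi_0+t\pi_1$. The sets $q_t(U)$ and $q_t(U')$ are nondegenerate intervals whose endpoints are continuous in $t$. The first lies below the second at $t=0$ and above it at $t=1$. Hence their midpoints coincide for some $t\in(0,1)$. By Sard's theorem, their intersection then contains a regular value $s$ of $q_t$.

Let $Z$ equal $z'$ with probability $t$ and $z$ otherwise. There is now a tie in $U\times U'$ at the value $s$, and its two laws $\nu$ have disjoint supports. So $H_g=0$ for this tie, and (S3) and (S4) give
$$\liminf_n V_k(Q)/V_g(P)\ge1+k(s)>1.\qquad∎$$

### Proof of Theorem 3

The gradient $\nabla_c\pi=-\pi\sum_{v\ne w}p(v\mid c,z)(\beta_v-\beta_w)$ is bounded. Both it and its mean over $Z$ are nonzero, by linear independence. The exponential moments dominate $1/\pi$, so Assumption 2 holds.

Let $\Lambda_v$ be $\exp\{(\gamma_v-\gamma_w)^{\rm T}Z\}$ divided by its mean. Then
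$$o\{\pi(c,Z)\}=\sum_{v\ne w}b_v(c)\Lambda_v ,$$
and the vector $\{b_v(c)\}_{v\ne w}$ takes every value in $(0,\infty)^{T-1}$. The stated condition says that all the $\Lambda_v$ coincide almost surely. In that case the odds factorize, ranks are preserved on a set of $z$ of probability one, and $R_\phi=1$.

Otherwise, $\mathbb E(\sum_v b_v\Lambda_v)^2$ is strictly convex along some segment in the open simplex, so it is not constant there. Hence two convex combinations $\Lambda$ and $\Lambda'$ of the $\Lambda_v$, with positive weights, have different laws. Both have mean one.

For $\epsilon>0$, choose $c$ with odds $\epsilon\Lambda$. Choose $c'$ with odds $\epsilon'\Lambda'$, where $\epsilon'$ is the unique number that makes $q(c')=q(c)$. As $\epsilon\to0$, dominated convergence gives $1-q(c)\sim\epsilon\sim\epsilon'$.

The ratio $\phi(s)/o(s)$ is bounded and has a positive limit as $s\to1$. Apply Lemma 2 with the trial function $s\mapsto h\{o(s)/\epsilon\}$, where $h$ is bounded and continuous. Dominated convergence gives
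$$\limsup_{\epsilon\to0}\frac{H_\phi(c,c';1/2)}{\phi\{q(c)\}}\le2\,\mathbb E[\Lambda\{1-h(\Lambda)\}^2]+2\,\mathbb E\{\Lambda'h(\Lambda')^2\}.$$

Let $f$ and $f'$ be densities of the size-biased laws of $\Lambda$ and $\Lambda'$. These are distinct probability measures. By Lemma 2, the infimum of the right side over $h$ is
$$\int\frac{2ff'}{f+f'}\,dm=1-\frac12\int\frac{(f-f')^2}{f+f'}\,dm<1 .$$
Thus $H_\phi(c,c';1/2)<\phi\{q(c)\}$ for small $\epsilon$, and $R_\phi>1$. ∎

### Proof of Theorem 4

Let $C=(X_1,X_2)$ and $w=1$. Fix $s\in(0,1)$ and $\theta>0$, and put
$$b=o(s),\qquad\Lambda_n=e^{nZ-n^2/2},\qquad\lambda_n=e^{-2n^2},\qquad\delta_n=\lambda_n/n .$$
Let the odds of levels 2 and 3 against level 1 be $be^{\delta_nX_1}$ and $\lambda_ne^{X_2}\Lambda_n$. Let $Y=\theta X_1+X_2+\eta$. Then
$$\frac1P-\frac1s=D_n:=b(e^{\delta_nX_1}-1)+\lambda_ne^{X_2}\Lambda_n .$$
We use that $\mathbb E\Lambda_n=1$, that $\mathbb E\Lambda_n^2=e^{n^2}$, and that $n\Lambda_n\to0$ almost surely.

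**Part 1 (The full score recovers $X_1$).** We have $D_n\to0$ in $L^2$, so $g(P)\to g(s)$ in $L^2$. The variable $D_n/(b\delta_n)$ is a function of $P$ and tends to $X_1$ almost surely. In (S1), take $h(P)$ to be $\theta$ times this variable truncated at $\pm K$. Letting $n\to\infty$ and then $K\to\infty$ gives $\limsup_n\mathbb E\{g(P)r_P^2\}\le g(s)$. Therefore
$$\limsup_n V_g(P)\le\theta^2+2+2g(s).$$

**Part 2 (The reduced score loses $X_1$).** Let $F_n(C)=(s-Q)/(s^2\lambda_n)$. Since $s-P=sPD_n$,
$$F_n=\frac{\mathbb E(PD_n\mid C)}{s\lambda_n},\qquad\frac{\partial F_n}{\partial x_2}=\frac{e^{x_2}\,\mathbb E(P^2\Lambda_n\mid C)}{s^2}>0 .$$
From $|P-s|\le|D_n|$ and $\lambda_ne^{n^2}\to0$, we get $\mathbb E(\Lambda_n|P-s|\mid C)\to0$ locally uniformly in $C$. Also $\delta_n/\lambda_n\to0$. Hence $F_n$ and $\partial F_n/\partial x_2$ both converge to $e^{x_2}$ locally uniformly.

By a change of variables, the density of $(X_1,F_n)$ converges pointwise on $\mathbb R\times(0,\infty)$ to that of $(X_1,e^{X_2})$. Scheffé's lemma gives convergence in total variation to this product law. As the marginal of $X_1$ is fixed and square integrable,
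$$\mathbb E|\mathbb E(X_1\mid Q)|=\sup_{|\psi|\le1}\mathbb E\{X_1\psi(F_n)\}\to0 .$$
The conditional means are bounded in $L^4$, so they also tend to zero in $L^2$. Thus $\mathbb E(r_QX_1)=\theta-\mathbb E\{\mu\,\mathbb E(X_1\mid Q)\}\to\theta$.

Next, $Q\to s$ pointwise and $1/k(Q)\le2/o(Q)\le2e^{|X_1|}/b$. The Cauchy–Schwarz inequality and dominated convergence give
$$\mathbb E\{k(Q)r_Q^2\}\ge\frac{\{\mathbb E(r_QX_1)\}^2}{\mathbb E\{X_1^2/k(Q)\}}\to k(s)\theta^2 .$$

Combining the two parts, we obtain
$$\liminf_n\frac{V_k(Q)}{V_g(P)}\ge\frac{\{1+k(s)\}\theta^2}{\theta^2+2+2g(s)} .$$
Choose $s$ with $1+k(s)>A$, then $\theta$ large, and then $n$ large. ∎

### Proof of Theorem 5

For $v=(v_1,v_2)$, define
$$J_s(v)=k(s)v_1^2+k(1-s)v_2^2,\qquad\ell_s(v)=(1-s)v_1+sv_2 .$$
Write $r_S=(r_{S,1},r_{S,2})$, $V_0=\mathbb V(\mu_1-\mu_2)$ and $\Sigma(S)=\sum_j\mathbb E[\{1+g(S_j)\}\sigma_j^2]$. The first term of (3) equals $V_0-\mathbb E(r_{S,1}-r_{S,2})^2$, and $I=\mathbb E[\dot S\dot S^{\rm T}/\{S(1-S)\}]$. Completing the square gives
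$$V_{\rm fit}^\tau(S)=V_0+\Sigma(S)+\mathbb EJ_S(r_S)+\min_b\mathbb E\frac{\{\ell_S(r_S)-b^{\rm T}\dot S\}^2}{S(1-S)}. \tag{S6}$$
The variance $V_{\rm fit}$ is the special case $Y(2)=0$.

**Part 1 (A pointwise inequality).** We claim that
$$J_s(v)+\tfrac18(v_1-v_2)^2\ge\kappa\,\frac{\ell_s(v)^2}{s(1-s)} \tag{S7}$$
with $\kappa=3/8$ for all $v$, and with $\kappa=1/2$ when $v_2=0$. The second case follows from $k\ge o/2$. For the first, put $y=s(1-s)$. The left side minus the right side equals
$$\frac{1+4y}{8}\left(\frac{v_1^2}{s}+\frac{v_2^2}{1-s}\right)-v_1v_2\ \ge\ \left(\frac{1+4y}{4\sqrt y}-1\right)|v_1v_2|\ \ge\ 0 .$$
Set $M=(1+2\kappa)^2/\{4\kappa(1+\kappa)\}$. This equals $49/33$ for $\kappa=3/8$ and $4/3$ for $\kappa=1/2$. In both cases $M-1\ge M/8$.

**Part 2 (Averaging over the instruments).** Rank preservation gives (S5), so $P$ is independent of $C$ given $Q$. Write $r=r_Q$ and $\Delta=r_P-r_Q$. Then $\Delta$ is a function of $(P,Q)$, and $\mathbb E(r\mid P,Q)=0$. Together with Jensen's inequality, this gives $\Sigma(P)\ge\Sigma(Q)$ and
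$$V_0\ge\mathbb E(r_1-r_2)^2+\mathbb E(\Delta_1-\Delta_2)^2,\qquad\mathbb EJ_P(r_P)\ge\mathbb EJ_Q(r)+\mathbb EJ_P(\Delta). \tag{S8}$$

On functions of $C$, use the Hilbert norm $\|f\|^2=\mathbb E[f^2/\{Q(1-Q)\}]$, and let $D(f)$ be the squared distance from $f$ to $\mathcal S$. Since $\mathbb E\{P(1-P)\mid C\}\le Q(1-Q)$, the conditional Cauchy–Schwarz inequality gives
$$\mathbb E\frac{F^2}{P(1-P)}\ge\|\mathbb E(F\mid C)\|^2 \tag{S9}$$
for any random variable $F$ for which the left side is finite.

Let $\rho=\ell_Q(r)=\mathbb E\{\ell_P(r)\mid C\}$ and $u=\mathbb E\{\ell_P(\Delta)\mid C\}$. Then $\mathbb E(\rho\mid Q)=0$ and $u$ is a function of $Q$, so $\langle\rho,u\rangle=0$. The last term of (S6) equals $D(\rho)$ for $S=Q$. By (S9) and compatibility, it is at least $D(\rho+u)$ for $S=P$.

**Part 3 (Proof of (i) and (iii)).** Combining (S6)–(S9), we obtain
$$\begin{aligned}
MV^\tau_{\rm fit}(P)-V^\tau_{\rm fit}(Q)
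&\ge(M-1)\{V_0+\mathbb EJ_Q(r)\}+M\,\mathbb EJ_P(\Delta)+MD(\rho+u)-D(\rho)\\
&\ge(M-1)\kappa\|\rho\|^2+M\kappa\|u\|^2+MD(\rho+u)-D(\rho)\\
&=M\langle\rho+u,\mathbf A(\rho+u)\rangle-\langle\rho,\mathbf A\rho\rangle .
\end{aligned}$$
The second line applies (S7) to $r$ at $s=Q$ and to $\Delta$ at $s=P$, using $M-1\ge M/8$ and (S9). In the last line, $\mathbf A$ is $\kappa$ times the identity plus the orthogonal projection onto $\mathcal S^\perp$. Its spectrum lies in $[\kappa,1+\kappa]$.

The Cauchy–Schwarz inequality gives
$$\|\rho\|^4=\langle\rho,\rho+u\rangle^2\le\langle\rho,\mathbf A^{-1}\rho\rangle\,\langle\rho+u,\mathbf A(\rho+u)\rangle .$$
With (S2), this yields $\langle\rho,\mathbf A\rho\rangle\le M\langle\rho+u,\mathbf A(\rho+u)\rangle$, which proves (i).

Under the condition of (iii), the orthogonal projection $f\mapsto f-\mathbb E(f\mid Q)$ maps $\mathcal S$ into itself and sends $\rho+u$ to $\rho$. Hence $D(\rho)\le D(\rho+u)$. By Part 2, each term of (S6) is then no larger for $Q$ than for $P$.

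**Part 4 (Proof of (ii)).** Let $X_1,\xi,Z$ be independent standard normal variables. Put $U=(X_1^2-1)/\sqrt2$, $X_2=\xi+U$ and $C=(X_1,X_2)$. For $\delta>0$, let
$$P=\Phi\{\alpha+\delta(X_1+\gamma Z)\},\qquad\text{so that}\qquad Q=\Phi\left\{\frac{\alpha+\delta X_1}{(1+\delta^2\gamma^2)^{1/2}}\right\}.$$
The probit models on $(1,X_1,X_2,Z)$ and on $(1,X_1,X_2)$ are correct and compatible. Take $Y(j)=v_j(\xi+tU)$ for constants $v=(v_1,v_2)$ and $t$. Then
$$r_Q=v\,\xi,\qquad r_P=v\,[\xi+t\{U-\mathbb E(U\mid X_1+\gamma Z)\}],$$
and neither depends on $\delta$. The $L^2$ norm of $\mathbb E(U\mid X_1+\gamma Z)$ is $1/(1+\gamma^2)$.

Let $\delta\to0$ and then $\gamma\to\infty$. The weights in (S6) converge to their values at $s=\Phi(\alpha)$. Dominated convergence applies for small $\delta$, because $1/[\Phi(x)\{1-\Phi(x)\}]=O(e^{x^2})$.

After linear regression on the regressors of the respective models, $\xi$ has residual variance $1/2$ and $\xi+tU$ has residual variance $(1-t)^2/2$. Put $\omega=\ell_s(v)^2/\{s(1-s)\}$, and note that $V_0=(v_1-v_2)^2(1+t^2)$. We obtain
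$$\frac{V^\tau_{\rm fit}(Q)}{V^\tau_{\rm fit}(P)}\to\frac{V_0+J_s(v)+\omega/2}{V_0+J_s(v)(1+t^2)+\omega(1-t)^2/2}.$$

For $v=(1,1)$, $s=1/2$ and $t=4/7$, we have $V_0=0$, $J_s(v)=3/2$ and $\omega=4$, so the limit is $49/33$.

For $v=(1,0)$ and $t=1/2$, let $s\to0$. Then $J_s(v)\to\infty$ and $\omega/J_s(v)\to2$, so the limit tends to $4/3$. ∎
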